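# Optimal Reconstruction Error over All Sensing Matrices for Compressive Measurements with Gaussian and Saturation Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Banerjee, Srivastava and Rajwade recover sparse signals from noisy saturated measurements by $\ell_1$-penalized likelihood maximization. Their error bound is the LASSO rate multiplied by a saturation factor, and they ask for lower bounds. We determine how far their result can be improved when both the sensing matrix and the estimator may be changed. Consider $m\gtrsim s\log(en/s)$ measurements with normalized columns, noise level $\sigma$ and saturation threshold $\tau$. For $s$-sparse signals in $\mathbb R^n$ of norm at most $R$, put $\rho=R/(\sqrt m(\tau+\sigma))$. We prove that the optimal squared error is, up to constant factors,
$$\min\Big\{R^2,\ \sigma^2\Big(s\log\frac{en}{s}+s\rho+\rho^2+\frac{s^2\rho^2}{m}\Big)\Big\}.$$
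Thus the price of saturation adds to the LASSO rate. Gaussian matrices cannot attain this rate, even with a separate gain for each row. We also prove that the penalized estimator, used with an i.i.d. Gaussian matrix of any gain and with any regularization parameter, has squared error at least of order $\sigma^2s\rho^2$. This can exceed the optimum by a factor of order $s$.

## 1 Introduction

In compressed sensing (CS), an $s$-sparse signal $x\in\mathbb R^n$ is estimated from $Ax+\eta$, where $A\in\mathbb R^{m\times n}$ has normalized columns and $\eta\sim\mathcal N(0,\sigma^2I_m)$. A Gaussian matrix and an $\ell_1$-penalized estimator give squared error of order $\sigma^2s\log(en/s)$. Candès and Davenport [2] showed that no other matrix or estimator does better.

A sensor with a finite range makes the choice of matrix less obvious. Rows of high gain overcome the noise, but most of their outputs are clipped. Rows of low gain avoid clipping, but leave the sensing energy unused. We find the best that can be done with this trade-off.

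**Problem statement:** We use the forward model of [1],
$$y_i=\mathcal C(A^ix+\eta_i),\qquad \mathcal C(t)=\max\{-\tau,\min\{t,\tau\}\},\qquad i=1,\dots,m,\tag{1}$$
where $A^i$ is row $i$ of $A$, and $\sigma,\tau>0$ are known. The signal lies in $\Sigma=\{x:\|x\|_0\le s,\ \|x\|\le R\}$. Unmarked norms are Euclidean. We write
$$\Lambda=\log\frac{en}{s},\qquad \rho=\frac{R}{\sqrt m\,(\tau+\sigma)}.$$
We call $\rho$ the *overload*. For $\mathcal N(0,1/m)$ entries, $\|x\|=R$, $\tau\ge\sigma$ and large $\rho$, the unsaturated fraction of the measurements is of order $1/\rho$. We seek the smallest error achievable on $\Sigma$ by any non-adaptive matrix and any estimator.

### 1.1 Previous Work

Laska et al. [3] either reject saturated measurements or use them as consistency constraints. Their simulations favour a nonzero saturation rate. Foucart and Li [4] analyse a convex program under bounded pre-saturation error. The work in [1] proposes 'likelihood maximization' (LM),
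$$\hat x_\lambda\in\arg\min_v\ L(y,Av;\tau)+\lambda\|v\|_1,\tag{2}$$
where $L$ is the negative log-likelihood of (1). Its stated error bound is $\sigma^2s\log n$ times a factor that grows with the number of saturated measurements and with the signal range. Lower bounds are left open there. Rates of order $s\log n$ are also known for truncated and Tobit regression [5, 6], where the design is given and is not optimized.

Sharp dependence on the signal size is known in two related settings. Abdalla et al. [7] find the best stability constant for noiseless declipping when all rows have equal norm. For non-sparse logistic regression with a standard Gaussian design in dimension $d$, Chen and Mazumdar [8] obtain the minimax squared error $(Rd+R^3)/m$, building on [9]. We borrow from these two papers the separate treatment of direction and norm, including a one-dimensional likelihood step on fresh data.

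The closest construction is the 'superset technique' of Flodin, Gandikota and Mazumdar [10] for noiseless one-bit CS. There, sparse rows find a superset of the support and Gaussian rows find the direction. The resulting measurement count is additive and optimal up to a logarithm. Noise, sensing energy and the signal norm play no role in that problem. To our knowledge, the optimal error for (1) over all matrices has not been determined before.

Sec. 2 gives the construction and the theorems. Sec. 3 compares the resulting rates, and Sec. 4 concludes. All proofs are in the Appendix.

## 2 Main Method

Fix a failure probability $\delta\in(0,1/2)$. The letters $c,C$ denote positive constants that depend only on $\delta$ and may change between occurrences. The standard normal density and distribution function are $\phi$ and $\Phi$.

### 2.1 Cost function and sensing matrix

The data fidelity term of [1] is $L(y,Av;\tau)=\sum_i\ell(A^iv;y_i)$, where
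$$\ell(t;y)=\frac{(y-t)^2}{2\sigma^2}\quad(|y|<\tau),\qquad \ell(t;\pm\tau)=-\log\Phi\Big(\frac{\pm t-\tau}{\sigma}\Big).$$
We keep this convex function and drop the penalty. Let $N=\lfloor m/3\rfloor$ and $d=\lfloor N/(100s)\rfloor$. Our matrix has three independent blocks, and any remaining rows are zero.

* **Block 1 (support).** This is a count sketch [11] with continuous weights. It has $d$ groups of $100s$ rows. Independently for each group $l$ and column $j$, choose a row $i(l,j)$ of the group uniformly. Place there the entry $U_{lj}/\sqrt d$, with $U_{lj}$ uniform on $[-1,1]$. All other entries are zero.
* **Block 2 (direction).** This has $N$ rows with i.i.d. $\mathcal N(0,G_2^2)$ entries.
* **Block 3 (norm).** This has $N$ rows with i.i.d. $\mathcal N(0,G_3^2)$ entries.

With a small constant $\varepsilon=\varepsilon(\delta)\le1$, the gains are
$$G_2=\min\Big\{\frac1{\sqrt m},\ \frac{\varepsilon m}{s}\cdot\frac{\tau+\sigma}{R}\Big\},\qquad G_3=\min\Big\{\frac1{\sqrt m},\ \frac{\tau+\sigma}{R}\Big\}.$$
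The last two blocks resemble the long and short exposures of high dynamic range photography. The estimator has three steps.

1. Let $T$ consist of the indices $j$ that pass at least one of two tests:
   * (i) $\big|\sum_{l}\operatorname{sign}(U_{lj}\,y_{i(l,j)})\big|\ge\sqrt{2d\Lambda}$;
   * (ii) $|y_{i(l,j)}|\ge3\sigma$ for at least $d/2$ values of $l$.
2. Using Block 2 only, minimize $L$ over vectors supported on $T$. Call the result $\tilde x$.
3. Using Block 3 only, minimize $L$ over the line $\mathbb R\tilde x$. Output the result $\hat x$.

If a minimizer fails to exist, output $0$.

### 2.2 Theoretical Analysis

We first state a definition and three known results.

**Definition D1:** A deterministic or random matrix is *admissible* if it is independent of the signal and the noise, and each column has expected squared norm at most $1$. This includes the $\mathcal N(0,1/m)$ matrix of [1]. It also includes ours, since each block contributes at most $1/3$. ∎

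**Lemma L1** (Fano's inequality; see [12]): Suppose a random vector $h$ lies in each ball of radius $a$ with probability at most $\pi_0<1$. Then any estimator based on data $Y$ satisfies
$$P(\|\hat h-h\|\le a)\le\frac{I(h;Y)+\log2}{\log(1/\pi_0)}.\quad∎$$

**Lemma L2** ([13], Theorem 8.3.23): For $k'$ i.i.d. samples and a class of sets of VC dimension $k\ge1$, the expected largest difference between empirical and true probabilities is at most $C\sqrt{k/k'}$. ∎

**Lemma L3** ([14], Chapters 9 and 11): Let $n\ge2m$ and $\Lambda'=\log(en/m)$, and let $A$ have i.i.d. $\mathcal N(0,G^2)$ entries. With probability at least $1-2e^{-cm}$,
$$\|A^{\top}\xi\|_\infty\ge cG\sqrt{\Lambda'}\,\|\xi\|\quad\text{and}\quad\|Ah\|\le CG\sqrt{m\Lambda'}\,\|h\|$$
for all $\xi\in\mathbb R^m$ and all $2m$-sparse $h$. The first inequality is the dual form of the $\ell_1$-quotient property. The second is the Gaussian operator norm bound with a union over supports. ∎

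Throughout, $1\le s\le\min(m,n)$, and $R,\sigma,\tau>0$ are arbitrary. Define
$$\mathcal E=\min\Big\{R^2,\ \sigma^2\Big(s\Lambda+s\rho+\rho^2+\frac{s^2\rho^2}{m}\Big)\Big\}.$$

**Theorem 1:** For every admissible matrix and every estimator $\hat x(A,y)$, there is an $x\in\Sigma$ such that $\|\hat x-x\|^2\ge c\,\mathcal E$ with probability at least $1-\delta$. ∎

**Theorem 2:** Let $m\ge Cs\Lambda$. Use the method of Sec. 2.1, but output $0$ if $\mathcal E=R^2$. For every $x\in\Sigma$, we have $\|\hat x-x\|^2\le C\mathcal E$ with probability at least $1-\delta$. ∎

These two theorems identify the optimal error. The next shows that Gaussian rows do not suffice.

**Theorem 3:** Let $s\ge2$ and $\rho s\Lambda\le m$. Suppose the rows $A^i\sim\mathcal N(0,g_i^2I_n)$ are independent, with any fixed gains satisfying $\sum_ig_i^2\le1$. For every estimator there is an $x\in\Sigma$ such that, with probability at least $1-\delta$,
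$$\|\hat x-x\|^2\ge c\min\{R^2,\ \sigma^2\rho\,s\Lambda\}.\quad∎$$

The last theorem gives the lower bound for the penalized estimator that [1] asks for.

**Theorem 4:** Let $n\ge2m$ and $s\ge C$. Let $A$ have i.i.d. $\mathcal N(0,G^2)$ entries, for any $G>0$. Let $x$ have $s$ nonzero entries, each equal to $\pm R/\sqrt s$. With probability at least $1-\delta$, simultaneously for all $\lambda>0$, every minimizer in (2) satisfies
$$\|\hat x_\lambda-x\|^2\ge c\,\sigma^2s\rho^2.\quad∎$$

**Observations related to the bounds:** Each term of $\mathcal E$ has its own cause:

* $s\Lambda$ is the cost of locating the support, as in [2].
* $s\rho$ is the cost of estimating the direction with limited energy.
* $\rho^2$ is the cost of estimating the norm.
* $s^2\rho^2/m$ arises because $m$ noisy sensors of finite range can distinguish only a limited number of signals.

The lower bounds for the last two terms hold even without an energy constraint.

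The logarithm appears only in the first term. Consequently, saturation costs only a constant factor as long as $\rho\lesssim\min\{\Lambda,\sqrt{s\Lambda}\}$, and $m\asymp s\Lambda$ measurements still suffice. The reason is that a sparse row containing a weak coefficient usually contains no strong one, so its output is not overloaded. In a Gaussian row, the strong coefficients saturate the sensor and hide the weak ones.

Theorem 4 holds for all $\lambda$ at once. It therefore covers cross-validation, which [1] uses, and even a choice of $\lambda$ made with knowledge of $x$.

## 3 Comparison of Methods

The comparison here is analytical, and we report no simulations. Take $s$ large, $\Lambda\le s$ and $s^2\Lambda\le m\le n/2$. The table gives the order of the worst-case squared error divided by $\sigma^2$, for admissible matrices.

| Overload | Optimum (Theorems 1, 2) | Gaussian rows, any estimator (Theorems 1, 3) | LM, i.i.d. Gaussian matrix (Theorems 3, 4) |
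|---|---|---|---|
| $1\le\rho\le\Lambda$ | $s\Lambda$ | $\gtrsim s\Lambda\rho$ | $\gtrsim s\Lambda\rho$ |
| $\Lambda\le\rho\le s$ | $s\rho$ | $\gtrsim s\Lambda\rho$ | $\gtrsim s\rho^2$ |
| $\rho\ge s$ | $\rho^2$ | $\gtrsim\rho^2$ | $\gtrsim s\rho^2$ |

In this range our method improves on that of [1] by a factor of order at least $\min\{\rho,s\}$, however the gain and penalty of the latter are tuned.

## 4 Conclusion

We have found the optimal error for sparse recovery under Gaussian noise and saturation, over all non-adaptive matrices, whenever $m\gtrsim s\log(en/s)$. The likelihood of [1] attains it when combined with screening and two gains. The original combination of an $\ell_1$ penalty and a Gaussian matrix does not.

Our construction uses knowledge of $s$ and $R$. Its guarantee is for each fixed signal, with probability taken over the matrix and the noise. We leave open whether one deterministic matrix attains $\mathcal E$ for every signal.

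## 5 Appendix

Dividing $x,y,\tau,R$ by $\sigma$ changes neither $A$ nor $\rho$. We therefore set $\sigma=1$ and $\bar\tau=\tau+1$, so that $R=\rho\sqrt m\,\bar\tau$. We call an event *likely* if its failure probability can be made any fixed fraction of $\delta$ by adjusting the constants.

### 5.1 Cost function and its properties

Let $P_t$ be the law of $\mathcal C(t+\eta)$ for scalar $\eta\sim\mathcal N(0,1)$, and let $E_t$ denote expectation under it. Primes denote derivatives in $t$. Put
$$K(t,v)=\mathrm{KL}(P_t\|P_{t+v})=E_t[\ell(t+v;y)-\ell(t;y)],$$
$$w(t,v)=\mathbf 1\{|t|\le2\tau+2|v|\}+e^{-t^2/16},\qquad \omega(t)=\mathbf 1\{|t|\le4\bar\tau\}+e^{-t^2/32}.$$

**Lemma 1:**

(a) We have $0\le\ell''\le1$. There is an absolute $\kappa>0$ such that $\ell''(t;y)\ge\kappa$ for all $y$ and all $|t|\le\bar\tau$.

(b) Let $y=\pm\tau$ and $u=\pm t-\tau$. Then $|\ell'|=q(u):=\phi(u)/\Phi(u)$, and $q$ is decreasing. For $u\ge0$, we have $\phi(u)\le q(u)\le2\phi(u)$ and $\ell''\le Ce^{-u^2/4}$.

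(c) We have $E_t\ell'(t;y)=0$, $E_t\ell'(t;y)^2\le C\omega(t)$ and $K(t,v)\le v^2\min\{1/2,\ Cw(t,v)\}$.

**Proof:** For unsaturated $y$, $\ell''=1$. For saturated $y$,
$$\ell''=-q'(u)=q(u)(u+q(u))=1-\operatorname{Var}(\eta\mid\eta\le u)\in(0,1).$$
This is continuous and tends to $1$ as $u\to-\infty$, so it is bounded away from zero on $u\le1$. This proves (a). Part (b) follows from the same formula and $1/2\le\Phi(u)\le1$ for $u\ge0$.

Differentiating the total mass of $P_t$ gives $E_t\ell'=0$ and $E_t\ell'^2=E_t\ell''$. Suppose $t>2\tau+2|v|$, and let $t'$ lie between $t$ and $t+v$. Both $t-\tau$ and $t'-\tau$ are at least $t/2$. Hence
$$E_t\ell''(t';y)\le P(\eta<-t/2)+Ce^{-t^2/16}\le Ce^{-t^2/16}.$$
By symmetry and (a), $E_t\ell''(t';y)\le\min\{1,Cw(t,v)\}$ for every $t$. Taylor's formula and $w(t,0)\le\omega(t)$ now give (c). ∎

We also use the following bound, for $g\sim\mathcal N(0,1)$, $r\ge0$ and $p=\min\{1,\bar\tau/r\}$:
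$$E\big[|g|^j\omega(rg)\big]\le Cp^{j+1},\qquad j=0,2.\tag{3}$$
It is immediate if $p=1$. Otherwise, bound the density of $g$ by $1$ and integrate.

### 5.2 Proof of Theorem 1: Lower bound for every matrix

It suffices to treat the four terms separately, each capped at $R^2$. For each we give a prior on $\Sigma$ under which the error is large with probability at least $1-\delta$. The same then holds for some fixed $x$. We identify $\mathbb R^s$ with the first $s$ coordinates.

In the first three cases $x=x_0+h$, where $x_0$, $h$ and $A$ are independent, and $x_0$ is revealed to the estimator. Comparing with the law of the data at $x_0$ gives
$$I:=I(h;y\mid A,x_0)\le\sum_iE\,K(A^ix,-A^ih).\tag{4}$$
Lemma L1 has the following consequence.

**(F)** If $h$ is uniform on a ball of radius $\beta$ in $\mathbb R^k$ and $I\le Ck$, then the error exceeds $c\beta$ with probability at least $1-\delta$.

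#### 5.2.1 The term $s\Lambda$

This is the bound of [2], which we need in probability. Take $x_0=0$. If $h$ has centred uncorrelated coordinates and $\|h\|\le\beta$, then $I\le E\|Ah\|^2/2\le\beta^2/2$. When $n/s$ is bounded by a constant, apply (F) in $\mathbb R^s$ with $\beta^2=\min\{R^2,s\}$.

Otherwise, let $h$ be uniform among vectors with exactly $s$ nonzero entries, each $\pm\beta/\sqrt s$. Two such vectors within distance $\beta$ share at least $s/2$ support indices. So any ball of radius $\beta/2$ has probability at most
$$2^s(s/n)^{s/2}\le e^{-s\Lambda/4},\tag{5}$$
provided $n/s\ge16e$. Take $\beta^2=\min\{R^2,\delta s\Lambda/4\}$. Lemma L1 bounds the probability of error at most $\beta/2$ by $\delta/2+4\log2/(s\Lambda)$. This is at most $\delta$ when $n/s$ is large enough.

#### 5.2.2 The term $s\rho$

We may assume $s\rho\le m$, since otherwise the fourth term is larger. Let $x_0$ and $h$ be uniform on the centred balls of $\mathbb R^s$ with radii $R/2$ and $\beta=\min\{R/2,\sqrt{s\rho}\}$.

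Condition on $A$, and let $a_i$ be the restriction of row $i$ to $\mathbb R^s$. Rows with $a_i=0$ contribute nothing. For the others, $\langle a_i,x_0\rangle$ has density at most $C\sqrt s/(R\|a_i\|)$. The independent variable $v=\langle a_i,h\rangle$ satisfies $E|v|^j\le C(\beta\|a_i\|/\sqrt s)^j$ for $j=2,3$. Since $\int w(t,v)\,dt\le C(\bar\tau+|v|)$, the contribution of row $i$ to (4) is at most
$$\frac{C\sqrt s}{R\|a_i\|}E\big[v^2(\bar\tau+|v|)\big]\le C\Big(\frac{\bar\tau\beta^2\|a_i\|}{R\sqrt s}+\frac{\beta^3\|a_i\|^2}{Rs}\Big).$$
Admissibility gives $E\sum_i\|a_i\|^2\le s$, and hence $E\sum_i\|a_i\|\le\sqrt{ms}$. Therefore
$$I\le C\Big(\frac{\beta^2}{\rho}+\frac{\beta^3}{R}\Big)\le\frac{C\beta^2}{\rho},\tag{6}$$
where the last step uses $\beta\le\sqrt m\le R/\rho$. Thus $I\le Cs$, and (F) applies.

#### 5.2.3 The term $\rho^2$

Use only the first coordinate. Let $x_0=R/2$, and let $h$ be uniform on $[-\rho/10,\rho/10]$. Note that $\rho\le R$. With $t=A^ix$ and $v=-A^ih$, we have $|v|\le\rho|t|/(4R)\le|t|/4$. Hence $w(t,v)\le\omega(t)$, and
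$$K(t,v)\le C\frac{\rho^2}{R^2}\,t^2\omega(t)\le C\frac{\rho^2\bar\tau^2}{R^2}=\frac Cm.$$
So $I\le C$, and (F) applies with $k=1$.

#### 5.2.4 The term $s^2\rho^2/m$

We represent Gaussian noise exactly by a random quantizer, a device from simulation and data compression [15, 16]. This allows us to count cells, as is done for noiseless one-bit CS [17].

Let $W_i$ have the $\chi_3$ distribution and let $U_i$ be uniform on $[-1,1]$, all independent. Then $W_iU_i$ is standard normal, because a coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$.

Let $Q_i(t)$ be the point of the grid $W_iU_i+2W_i\mathbb Z$ nearest to $t$. Given $W_i$, the error $Q_i(t)-t$ is uniform on $[-W_i,W_i]$ for every fixed $t$. So this error is standard normal, and the data may be generated as $y_i=\mathcal C(Q_i(A^ix))$.

The step function $\mathcal C\circ Q_i$ has at most $2+\tau/W_i$ jumps, and $E[1/W_i]=\sqrt{2/\pi}$. By Markov's inequality, with probability at least $1-\delta/2$ there are at most $H=4m\bar\tau/\delta$ jumps in total. Condition on such grids, on $A$, and on any randomness of the estimator.

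Let $x$ be uniform on the ball of radius $R$ in $\mathbb R^s$, independently of all this. The jumps define at most $H$ affine hyperplanes in $\mathbb R^s$. These have at most $(eH/s)^s$ open cells, and $\hat x$ is constant on each cell. Comparing volumes,
$$P(\|\hat x-x\|\le aR)\le(eHa/s)^s.$$
Take $a=\delta s/(2eH)$. With overall probability at least $1-\delta$, the squared error is at least $cR^2s^2/(m\bar\tau)^2=cs^2\rho^2/m$. ∎

### 5.3 Proof of Theorem 2: Upper bound on the reconstruction error

#### 5.3.1 The screening step

**Lemma 2:** If $m\ge Cs\Lambda$, then $E|T|\le3s$ and
$$E\|x_{T^c}\|^2\le C\big(s\Lambda+R^2\bar\tau^{-2}e^{-cm/s}\big).$$

**Proof:** We have $d\ge cm/s$, and we may assume that $d/\Lambda$ exceeds a large constant. Fix $j$. The $d$ groups are independent. In each group, the row chosen by $j$ has pre-saturation value
$$Ux_j/\sqrt d+\zeta+\eta,$$
where $\zeta$ is the contribution of the other columns. Here $U,\zeta,\eta$ are independent, and $P(\zeta\ne0)\le1/100$.

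Suppose $x_j=0$. The signs in test (i) are independent and symmetric, so (i) holds with probability at most $2e^{-\Lambda}$. In each group, $P(|y|\ge3)\le1/100+P(|\eta|\ge3)<1/64$. So (ii) holds with probability at most $2^d64^{-d/2}\le e^{-\Lambda}$. Hence $E|T|\le s+3ne^{-\Lambda}\le3s$.

Now suppose $x_j\ne0$. By symmetry take $\alpha=x_j/\sqrt d>0$. Each sign in (i) has mean
$$\mu=E\big[\Phi(\zeta+\alpha|U|)-\Phi(\zeta-\alpha|U|)\big]\ge c\min\{1,\alpha\}.$$
The inequality follows by restricting the nonnegative integrand to $\zeta=0$. If $d\mu^2\ge8\Lambda$, Hoeffding's inequality gives $P(j\notin T)\le e^{-d\mu^2/8}$. There are three cases.

* **Case 1: $\alpha\le100$.** Here $d\mu^2\ge cx_j^2$. Thus $x_j^2P(j\notin T)\le C\Lambda$, whether or not $d\mu^2\ge8\Lambda$.
* **Case 2: $\alpha>100$ and $\tau<3$.** Here $P(j\notin T)\le e^{-cd}$. These coordinates together contribute at most $R^2e^{-cd}\le16R^2\bar\tau^{-2}e^{-cd}$.
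* **Case 3: $\alpha>100$ and $\tau\ge3$.** Since $\alpha U$ has density $1/(2\alpha)$, each group has $P(|y|<3)\le3/\alpha$. So (ii) fails with probability at most $(12/\alpha)^{d/2}$. As $d\ge4$, we get $x_j^2P(j\notin T)\le d\alpha^2(12/\alpha)^{d/2}\le C$.

Summing over the support proves the lemma. ∎

#### 5.3.2 Likelihood maximization on a subspace

The next lemma is used twice. It does not require the subspace to contain the signal.

**Lemma 3:** Let $(a_i,y_i)$, $i\le N$, be i.i.d., with $a_i\sim\mathcal N(0,I_n)$ and $y_i\sim P_{\langle a_i,\theta\rangle}$ given $a_i$. Let $V$ be a fixed subspace of dimension at most $k$, where $k\ge1$. Put
$$F(\vartheta)=\sum_i\ell(\langle a_i,\vartheta\rangle;y_i),\qquad p=\min\Big\{1,\frac{\bar\tau}{\|\theta\|}\Big\},\qquad D^2=\frac{k}{Np}+\operatorname{dist}(\theta,V)^2.$$
There are constants $c_1,C_1$ such that, if $D\le c_1$, the following holds with probability at least $1-\delta/4$. The function $F$ attains its minimum on $V$, and every minimizer satisfies $\operatorname{dist}(\theta,\mathbb R\hat\theta)\le C_1D$. If $p=1$, then also $\|\hat\theta-\theta\|\le C_1D$.

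**Proof:** Assume $c_1\le1/4$. Write $\theta=ru$ with $r=\|\theta\|$ and $\|u\|=1$, and let $V'=V+\mathbb Ru$. For $h=h_1u+h_\perp\in V'$ with $h_\perp\perp u$, define
$$\|h\|_*^2=p^2h_1^2+\|h_\perp\|^2.$$
Write the projection of $a_i$ onto $V'$ as $g_iu+a_i^\perp$, and put $b_i=(g_i/p)u+a_i^\perp$. Then $\langle a_i,h\rangle=\langle b_i,\ ph_1u+h_\perp\rangle$. Finally, let
$$B(h)=F(\theta+h)-F(\theta)-\langle\nabla F(\theta),h\rangle,$$
which is a sum of nonnegative terms, one for each row.

*Curvature.* We use the small-ball method [18]. Let $J=\{i:|g_i|\le p/2\}$. Rows in $J$ satisfy $|\langle a_i,\theta\rangle|\le\bar\tau/2$. Since $P(i\in J)\ge p/3$ and $Np\ge k/c_1^2$, it is likely that $|J|\ge Np/6$.

Given $J$, the vectors $b_i$, $i\in J$, are i.i.d. The coordinate $g_i/p$ has density at most $e^{1/8}$ and is independent of the Gaussian vector $a_i^\perp$. For a unit vector $f\in V'$, one of $|f_1|$ and $\|f_\perp\|$ is at least $1/\sqrt2$. So $\langle b_i,f\rangle$ has density at most $2$, and $P(|\langle b_i,f\rangle|<1/16)\le1/4$.

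Slabs in $V'$ have VC dimension at most $Ck$. By Lemma L2, for small $c_1$ it is likely that, for every $h\in V'$, at least half the rows in $J$ have $|\langle a_i,h\rangle|\ge\|h\|_*/16$. If $\|h\|_*\le\bar\tau/2$, Lemma 1(a) shows that each such row contributes at least $(\kappa/2)(\|h\|_*/16)^2$ to $B(h)$. Thus
$$B(h)\ge cNp\|h\|_*^2\qquad\text{for all }h\in V'\text{ with }\|h\|_*\le\bar\tau/2.\tag{7}$$

*Gradient.* Lemma 1(c) and (3) give
$$E\Big\|\sum_i\ell'(rg_i;y_i)b_i\Big\|^2\le CN\,E\big[\omega(rg)(g^2/p^2+k)\big]\le CNpk.$$
Since $\sqrt{Npk}\le NpD$, it is likely that
$$|\langle\nabla F(\theta),h\rangle|\le CNpD\,\|h\|_*\qquad\text{for all }h\in V'.\tag{8}$$

*Approximation.* Let $\theta+h^0$ be the projection of $\theta$ onto $V$. Then $h^0\in V'$ and $\|h^0\|_*\le\|h^0\|\le D$. We have $EB(h^0)=N\,EK(rg,v)$, where $v=h^0_1g+\|h^0_\perp\|g'$ and $g,g'$ are independent standard normals. If $p=1$, this is at most $ND^2/2$.

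If $p<1$, then $r>1$. Since $D\le1/4$, the condition $r|g|\le2\tau+2|v|$ implies $|g|\le4p(1+|g'|)$. Also $v^2\le D^2(g^2+g'^2)$. Applying Lemma 1(c) and integrating over $g$ first gives $EK(rg,v)\le CpD^2$. In both cases, Markov's inequality and (8) make it likely that
$$F(\theta+h^0)-F(\theta)\le CNpD^2.\tag{9}$$

*Conclusion.* The constants in (7)–(9) do not depend on $c_1$. Choose $C_2>1$ large, and then $c_1\le1/(2C_2)$. By (7)–(9), $F(\theta+h)>F(\theta+h^0)$ whenever $h\in V'$ and $\|h\|_*=C_2D$. The point $h^0$ is inside this sphere, so convexity extends the inequality to all $h\in V'$ outside it. Hence the minimum on $V$ is attained, and $h=\hat\theta-\theta$ satisfies $\|h\|_*\le C_2D\le\bar\tau/2$.

If $p=1$, we are done. Otherwise $|h_1|\le\bar\tau/(2p)=r/2$, and
$$\Big\|\frac{r}{r+h_1}\hat\theta-\theta\Big\|\le2\|h_\perp\|\le2C_2D.\quad∎$$

#### 5.3.3 Combining the blocks

The case $\mathcal E=R^2$ is trivial. Otherwise, condition on Block 1 and its measurements. With probability at least $1-\delta/2$, both $|T|$ and $\|x_{T^c}\|^2$ are at most $4/\delta$ times their bounds in Lemma 2.

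Apply Lemma 3 to Block 2, with $\theta=G_2x$, $V=\mathbb R^T$ and $k=\lceil12s/\delta\rceil$. Here $1/p\le1+G_2R/\bar\tau$. The corresponding value $D_2$ of $D$ satisfies
$$D_2^2\le C\Big[\frac sm\Big(1+\frac{G_2R}{\bar\tau}\Big)+G_2^2\Big(s\Lambda+\frac{R^2}{\bar\tau^2}e^{-cm/s}\Big)\Big]\le C\Big[\frac{s\Lambda}{m}+\varepsilon\Big].\tag{10}$$
The second inequality uses $G_2^2\le1/m$ and $G_2R/\bar\tau\le\varepsilon m/s$. The constants here do not depend on $\varepsilon$. Take $\varepsilon$ small and $m\ge s\Lambda/\varepsilon$. Then $D_2\le c_1$ and $G_3\le G_2$, and Lemma 3 gives $\operatorname{dist}(x,\mathbb R\tilde x)\le C_1D_2/G_2$.

Now condition on Block 2 and its measurements as well. Apply Lemma 3 to Block 3, with $\theta=G_3x$, $V=\mathbb R\tilde x$ and $k=1$. Here $p=1$, and
$$D_3^2\le1/N+C_1^2D_2^2G_3^2/G_2^2\le c_1^2$$
for small $\varepsilon$. So with total probability at least $1-\delta$,
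$$\|\hat x-x\|^2\le C\Big(\frac1{mG_3^2}+\frac{D_2^2}{G_2^2}\Big).$$
We have $1/(mG_3^2)=\max\{1,\rho^2\}$. Put $\gamma=1/(\sqrt mG_2)=\max\{1,s\rho/(\varepsilon m)\}$. The first inequality in (10) gives
$$\frac{D_2^2}{G_2^2}\le C\big(s\gamma^2+s\rho\gamma+s\Lambda+m\rho^2e^{-cm/s}\big)\le C\Big(s\Lambda+s\rho+\frac{s^2\rho^2}{m}\Big),$$
where we used $s\le m$ and $e^{-cm/s}\le C(s/m)^2$. ∎

### 5.4 Proof of Theorem 3: Gaussian rows with arbitrary gains

If $n/s$ is bounded by a constant, the claim follows from Theorem 1. Otherwise, let $x_0$ equal $R/2$ in the last coordinate and zero elsewhere. On the other $n-1$ coordinates, draw $h$ from the sparse prior of Sec. 5.2.1, with sparsity $s-1$ and norm $\beta$. Take
$$\beta^2=\min\{R^2/4,\ c_0\rho s\Lambda\}\le m,$$
where $c_0\le1$ is a small constant. By (5), any ball of radius $\beta/2$ has probability at most $e^{-s\Lambda/8}$.

Given $h$, the variables $A^ix_0$ and $A^ih$ are independent centred Gaussians with standard deviations $g_iR/2$ and $g_i\beta$. As in Sec. 5.2.2, row $i$ contributes at most $C(\bar\tau g_i\beta^2+g_i^2\beta^3)/R$ to (4). Since $\sum_ig_i^2\le1$ and $\sum_ig_i\le\sqrt m$, the bound (6) holds again. Thus $I\le Cc_0s\Lambda$. Lemma L1 gives the claim for small $c_0$ and large $n/s$. ∎

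### 5.5 Proof of Theorem 4: Lower bound for the penalized estimator

The optimality conditions of (2) force the likelihood residuals to correlate strongly with $Ax$. The next lemma shows that such a correlation requires a large fitting error.

#### 5.5.1 A bound on the correlation

**Lemma 4:** Let $t_1,\dots,t_m$ be i.i.d. $\mathcal N(0,r^2)$, and let $y_i=\mathcal C(t_i+\eta_i)$. With probability at least $1-\delta/2$, the following holds for all $\Delta\in\mathbb R^m$. The vector with entries $\xi_i=-\ell'(t_i+\Delta_i;y_i)$ satisfies
$$\langle\xi,t\rangle\le C\|\xi\|\,(r+\bar\tau\|\Delta\|).$$

**Proof:** Put $p=\min\{1,\bar\tau/r\}$, $M=mp$ and $\nu=rp=\min\{r,\bar\tau\}$. Let $\xi^0$ be the value of $\xi$ at $\Delta=0$, and let
$$S_0=\{i:\ |t_i|\le4\tau\ \text{ or }\ |\eta_i|\ge|t_i|/4\}.$$
Then $P(i\in S_0\mid t_i)\le\omega(t_i)$. We use three likely events, none of which involves $\Delta$.

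(E1) By (3), Lemma 1(c) and Markov's inequality,
$$\sum_{i\in S_0}t_i^2+\sum_it_i^2e^{-t_i^2/16}+\langle\xi^0,t\rangle^2\le CM\nu^2.$$
Markov's inequality also gives $\|t\|^2\le Cmr^2$ and $\sum_i|t_i|e^{-t_i^2/16}\le Cm/r$.

(E2) By Lemma L2, the number of pairs $(t_i,\eta_i)$ in any product of two intervals is within $C\sqrt m$ of its mean.

(E3) If $M$ exceeds a constant $M_0$, then $\|\xi^0\|\ge2c_2\sqrt M$ for a constant $c_2>0$. Indeed, a row with $|t_i|\le\bar\tau$ and $\eta_i\ge2$ is unsaturated or positively saturated, so $\xi^0_i\ge\min\{2,q(1)\}$. The number of such rows is binomial with mean at least $cM$.

Now fix $\Delta$. Call row $i$ *deep* if $i\notin S_0$ and $|\Delta_i|\le|t_i|/4$. A deep row has $y_i=\tau\operatorname{sign}(t_i)$, and $|t'|-\tau\ge|t_i|/2$ for every $t'$ between $t_i$ and $t_i+\Delta_i$. By Lemma 1(b), it satisfies
$$|\xi_i|\le2\phi(t_i/2),\qquad|\xi_i-\xi_i^0|\le C|\Delta_i|e^{-t_i^2/16}.\tag{11}$$
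Every row satisfies $|\xi_i-\xi_i^0|\le|\Delta_i|$, and (E1) gives
$$\sum_{i\text{ not deep}}t_i^2\le CM\nu^2+16\|\Delta\|^2.\tag{12}$$

**Case 1: $M>M_0$ and $\|\Delta\|\le c_2\sqrt M$.** By (E3), $\|\xi\|\ge c_2\sqrt M$. Write $\xi=\xi^0+(\xi-\xi^0)$. Using (E1), (11), (12) and the Cauchy–Schwarz inequality,
$$\langle\xi,t\rangle\le C\sqrt M\nu+C\|\Delta\|\big(\sqrt M\nu+\|\Delta\|\big)\le C\sqrt M\,(r+\bar\tau\|\Delta\|).$$
This proves the claim in this case.

**Case 2: all other cases.** Now
$$Z:=r+\sqrt M\nu+\|\Delta\|\le C(r+\bar\tau\|\Delta\|),$$
so it suffices to show $\langle\xi,t\rangle\le C\|\xi\|Z$. Define $\mu$ by $m\mu^3/r=C_3^2Z^2$, with $C_3\ge1$ a large constant. If $\mu\ge r$, then $\|t\|\le CZ$ by (E1), and we are done.

Suppose $\mu<r$. Since $Z^2\ge M\nu^2=m\nu^3/r$, we have $\nu\le\mu<r$. Hence $\nu=\bar\tau$ and $\mu\ge\bar\tau\ge1$. Since $Z\ge r$, we also have $m\mu/r\ge C_3^{2/3}m^{2/3}$. For large $C_3$, (E2) therefore shows that

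* at most $Cm\mu/r$ rows have $|t_i|\le9\mu$;
* at least $cm\mu/r$ rows have $\mu\le t_i\le2\mu$ and $\eta_i\ge0$, with $c$ independent of $C_3$.

At most $\|\Delta\|^2/\mu^2\le C_3^{-2}m\mu/r$ rows have $|\Delta_i|>\mu$. So for large $C_3$, at least $cm\mu/(2r)$ rows have $y_i=\tau$ and $t_i+\Delta_i\le3\mu$. Each of them has $\xi_i\ge q(3\mu)\ge\phi(3\mu)$. It follows that
$$\|\xi\|\ge c\sqrt{m/r}\ \phi(3\mu).$$
For a deep row with $|t_i|>9\mu$, (11) gives $|\xi_i|\le2\phi(3\mu)e^{-t_i^2/16}$. By (E1), these rows contribute to $\langle\xi,t\rangle$ at most
$$C\phi(3\mu)\,m/r\le C\|\xi\|\sqrt{m/r}\le C\|\xi\|Z.$$
On the remaining rows, (12) and the first count give $\sum t_i^2\le CZ^2+Cm\mu^3/r\le CZ^2$. The Cauchy–Schwarz inequality completes the proof. ∎

#### 5.5.2 The optimality conditions

Put $t=Ax$ and $r=GR$. Since $m\ge s\ge C$, the conclusions of Lemmas L3 and 4 hold together with probability at least $1-\delta$. Take any $\lambda>0$ and any minimizer $\hat x_\lambda$. Set $h=\hat x_\lambda-x$ and $\Delta=Ah$, and define $\xi$ as in Lemma 4. Since $s\rho^2\le R^2$, we may assume $\|h\|\le R/2$.

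Optimality gives $\|A^\top\xi\|_\infty\le\lambda$, and $(A^\top\xi)_j=\lambda\operatorname{sign}(\hat x_{\lambda,j})$ on the support of $\hat x_\lambda$. At most $s/4$ coordinates have $|h_j|\ge R/\sqrt s$. So $\hat x_\lambda$ has the correct sign on at least $3s/4$ indices in the support of $x$. With Lemma L3, this yields
$$\langle\xi,t\rangle=\langle A^\top\xi,x\rangle\ge\tfrac12\lambda R\sqrt s\ge c\,r\sqrt{s\Lambda'}\,\|\xi\|.$$
In particular $\xi\ne0$. Comparing with Lemma 4 and using $s\ge C$, we obtain
$$\|Ah\|\ge c\,r\sqrt{s\Lambda'}/\bar\tau.$$

If $\hat x_\lambda$ had more than $m$ nonzero entries, then $m+1$ signed columns of $A$ would lie on the affine hyperplane $\langle\xi,\cdot\rangle=\lambda$ in $\mathbb R^m$. Almost surely no $m+1$ distinct columns, with any signs, lie on a common affine hyperplane. So $h$ is $2m$-sparse, and Lemma L3 gives
$$\|h\|\ge\frac{\|Ah\|}{CG\sqrt{m\Lambda'}}\ge\frac{cR\sqrt s}{\sqrt m\,\bar\tau}=c\sqrt s\,\rho.\quad∎$$
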